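# Linear multipliers in the vector-valued Ekeland principle, second duals and real trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when approximate solutions of Lipschitz vector optimization problems have a linear multiplier in the strong sense of Ekeland's principle: some nearby point is a local minimizer of a linear scalarization plus a small multiple of the distance. Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a closed normal cone having non-empty interior. Such multipliers exist for all locally Lipschitz objectives on closed subsets of $X$ if and only if $Y$ is an Asplund space or both $X$ and $X^*$ are Asplund spaces. There is also an exact criterion without normality. The same method shows that a separable Banach space has a separable second dual if and only if it contains no bi-Lipschitz copy of one explicit real tree.

## 1 Introduction

Our purpose is to find the exact assumptions on the spaces and on the ordering cone under which an Ekeland-type variational principle yields a linear multiplier. We study the vector minimization problem (VP)

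$$V-\min f(x)\quad\text{subject to}\quad x\in S.$$

Here $(S,d)$ is a complete metric space, usually a closed subset of a real Banach space $X$, and $f$ maps $S$ into a real Banach space $Y$. Unless stated otherwise, $K\ne Y$ is a closed convex cone in $Y$ and $k^0\in\operatorname{int}K$. We write $y\le_K y'$ for $y'-y\in K$, and $K^*$ is the dual cone.

Near an $\varepsilon k^0$-efficient point we look for $x_\varepsilon\in S$ and $y^*\in K^*$ with $y^*(k^0)=1$ such that

$$y^*(f(x))\ \ge\ y^*(f(x_\varepsilon))-(\sqrt\varepsilon+\eta)\,d(x,x_\varepsilon)\quad\text{for all }x\in S\text{ near }x_\varepsilon, \tag{1}$$

where $\eta>0$ is arbitrarily small. The following assumptions will be used.

$(A_{space})$ Both $X$ and $X^*$ are Asplund spaces.

$(A_{cone})$ For every separable closed subspace $Y_0\subset Y$, the restrictions of the elements of $K^*$ to $Y_0$ form a norm separable set.

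$(A_{map})$ $f$ is locally Lipschitz with respect to the norm of $Y$.

Our main result (Theorem 4) says that (1) can be achieved for all closed $S\subset X$ and all $f$ with $(A_{map})$ **if and only if $(A_{space})$ or $(A_{cone})$ holds**. When both fail, there is an unconstrained Lipschitz problem with a sharp minimizer for which every normalized linear scalarization has slope at least $1$ at every point. The obstruction is a real tree, and this tree turns out to be a metric test space for $(A_{space})$ (Theorem 5).

Isac and Tammer [12, Theorem 5] derived a multiplier rule for Lipschitz objectives when $X$ is Asplund and $Y=\mathbb R^n$; see also Dutta and Tammer [8]. For general $Y$ they assumed strict differentiability or the existence of a vector-valued directional derivative. If $X$ and $Y$ are both Asplund, the fuzzy subdifferential calculus is available (cf. [7], [16]). However, the natural cones with interior points listed in [12] include those of $C[a,b]$, $l^\infty$ and $L^\infty$, and none of these spaces is Asplund. In such spaces one can regard the scalarized objective as a supremum and use the formulas of Mordukhovich and Nghia [17] or Pérez-Aros [19]. These involve weak* limits of convex combinations of subgradients, and they do not give the norm estimate (1).

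The sufficiency of $(A_{cone})$ is a smoothing argument of a familiar kind. The new assertions are the sufficiency of $(A_{space})$ for every image space, the necessity of the alternative, and the metric characterization. Reflexivity is not assumed anywhere.

Sections 2 and 3 contain the properties of cones and spaces and the solution concepts that we need. The variational principle is proved in Section 4 and applied to optimality conditions in Section 5. In Section 6 we construct problems without multipliers. The characterizations are collected in Section 7.

## 2 Properties of cones and spaces

We denote closed balls by $B(x,r)$ and the closed unit ball of a space $Z$ by $B_Z$. For a non-empty convex weak* compact set $\Lambda\subset Y^*$ put

$$\varphi_\Lambda(y):=\max\{\lambda(y)\mid\lambda\in\Lambda\}.$$

The set $\Lambda_K:=\{y^*\in K^*\mid y^*(k^0)=1\}$ is of this kind, and $K^*=\mathbb R_+\Lambda_K$. The corresponding functional is the nonlinear scalarization of Gerth and Weidner [11],

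$$\varphi(y):=\varphi_{\Lambda_K}(y)=\min\{t\in\mathbb R\mid y\le_K tk^0\}.$$

A Banach space is Asplund if every continuous convex function on it is Fréchet differentiable on a dense set. This holds if and only if every separable closed subspace has a separable dual (Phelps [21]).

**Lemma 1.** *(i) $(A_{space})$ holds if and only if every separable closed subspace of $X$ has a separable second dual.*

*(ii) If $Y$ is Asplund, then $(A_{cone})$ holds. The converse is true if $K$ is normal.*

Proof: (i) Assume $(A_{space})$ and let $X_0\subset X$ be separable. Then $X_0^*$ is a separable quotient of $X^*$, and hence a quotient of a separable subspace $Z\subset X^*$. So $X_0^{**}$ embeds into the separable space $Z^*$.

Conversely, separability of $X_0^{**}$ implies that of $X_0^*$, so $X$ is Asplund. Every separable $Z\subset X^*$ embeds isometrically into $X_0^*$ for some separable $X_0\subset X$. Then $Z^*$ is a quotient of $X_0^{**}$ and is separable.

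(ii) The first assertion is clear. For a normal cone one has $Y^*=K^*-K^*$ (Krein's theorem, see [20]), which gives the second. □

*Example 1.* Reflexive spaces satisfy $(A_{space})$. So do the non-reflexive space of James [13] and every other space with separable second dual. The space $c_0$ is Asplund but violates $(A_{space})$. The natural cones of $C[a,b]$, $l^\infty$ and $L^\infty[a,b]$ violate $(A_{cone})$.

The next lemma is a variant of the classical Kadec–Klee renorming argument.

**Lemma 2.** *Let $Z$ be a separable Banach space, let $\Lambda\subset Z^*$ be non-empty, convex, weak\* compact and norm separable, and let $\kappa>0$. There is a continuously Fréchet differentiable function $N:Z\to\mathbb R$ with $N'(Z)\subset\Lambda$ and $|N-\varphi_\Lambda|\le\kappa$.*

Proof: Choose $(\lambda_n)$ norm dense in $\Lambda$ and $(z_n)$ dense in $B_Z$. Put

$$q(\lambda):=c\sum_n2^{-n}\big(\|\lambda-\lambda_n\|+\lambda(z_n)^2\big),$$

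with $c>0$ so small that $q\le\kappa$ on $\Lambda$. This function is strictly convex and weak* lower semicontinuous. Hence the maximum

$$N(z):=\max_{\lambda\in\Lambda}\big(\lambda(z)-q(\lambda)\big)$$

is attained at a unique point $\mu_z$, and $|N-\varphi_\Lambda|\le\kappa$.

Let $u_k\to z$. Then $(\mu_{u_k})$ is a maximizing sequence for $N(z)$. By compactness and uniqueness it converges weak* to $\mu_z$, and so $q(\mu_{u_k})\to q(\mu_z)$. Each summand of $q$ is weak* lower semicontinuous, as is the sum of the others. Therefore each summand converges. In particular,

$$\limsup_k\|\mu_{u_k}-\mu_z\|\le2\|\mu_z-\lambda_n\|\quad\text{for every }n.$$

Thus $z\mapsto\mu_z$ is norm continuous. The inequalities $\mu_z(v)\le N(z+v)-N(z)\le\mu_{z+v}(v)$ give $N'(z)=\mu_z$. □

## 3 Solution concepts and slopes

For $\varepsilon\ge0$, a point $x_0\in S$ is *$\varepsilon k^0$-efficient* if there is no $x\in S$ with $f(x)-f(x_0)\in-\varepsilon k^0-(K\setminus\{0\})$. Such a point satisfies

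$$\varphi(f(x)-f(x_0))\ge-\varepsilon\qquad\forall x\in S. \tag{2}$$

**Definition 1.** The **multiplier rule** holds for (VP) if, for every $\varepsilon\ge0$, every $\varepsilon k^0$-efficient point $x_0$ and every $\eta>0$, there are $x_\varepsilon\in S$ and $y^*\in\Lambda_K$ that satisfy (1) and

$$d(x_\varepsilon,x_0)\le\sqrt\varepsilon+\eta,\qquad f(x_\varepsilon)\le_K f(x_0)+\eta k^0. \tag{3}$$

**Definition 2 ([6]).** The **slope** of $g:S\to\mathbb R$ at $x$ is

$$|\nabla g|(x):=\limsup_{z\to x,\ z\ne x}\frac{\max\{g(x)-g(z),0\}}{d(x,z)}.$$

At an isolated point the slope is $0$.

*Remark 1.* The tolerance $\eta$ is needed even in finite dimensions. Take the cone $K=\{(t,y)\in\mathbb R\times\mathbb R^2\mid t\ge\|y\|_2\}$, the vector $k^0=(1,0,0)$, and

$$f(x)=|x|\,\big(-\tfrac12,\ \cos\ln|x|,\ \sin\ln|x|\big),\qquad f(0)=0,$$

on $S=\mathbb R$. Only $x=0$ satisfies $f(x)\le_K f(0)$, but $|\nabla(y^*\circ f)|(0)\ge\frac12$ for all $y^*\in\Lambda_K$.

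We use two standard consequences of Ekeland's principle [9].

**Lemma 3.** *(i) Let $(M,D)$ be a complete metric space and let $V\subset M\times[0,s]$ be non-empty and closed. Suppose that for each $(m,t)\in V$ with $t<s$ there is $(m',t')\in V$ with $t'>t$ and $D(m,m')\le2(t'-t)$. Then $V$ meets $M\times\{s\}$.*

*(ii) Let $g:S\to\mathbb R$ be continuous with $|\nabla g|>\sigma>0$ on $B(x,r)$. Then $g(z)\le g(x)-\sigma r$ for some $z\in B(x,r)$.*

Proof: (i) Give $V$ the complete metric $\max\{D(m,m')/2,\,|t-t'|\}$. Ekeland's principle for the function $-t$ yields a point $(m,t)\in V$ such that $t'-t$ is at most half the distance from $(m,t)$ to $(m',t')$, for all $(m',t')\in V$. The hypothesis forces $t=s$.

(ii) Apply (i) to $\{(z,t)\in S\times[0,r]\mid d(z,x)\le t,\ g(z)\le g(x)-\sigma t\}$. □

## 4 A variational principle for linear scalarizations

A map $J:S\to X$ is a *bi-Lipschitz embedding* if the quotients $\|Jx-Jz\|/d(x,z)$, $x\ne z$, lie between two positive constants.

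**Theorem 1.** *Let $(S,d)$ be complete, assume $(A_{map})$, and let $\Lambda\subset Y^*$ be non-empty, convex and weak\* compact. Suppose that one of the following holds:*

*(a) the restriction of $\Lambda$ to each separable closed subspace of $Y$ is norm separable;*

*(b) $S$ has a bi-Lipschitz embedding into a Banach space $X$ with $(A_{space})$.*

*Let $\bar x\in S$ and $\sigma_0>0$. If*

$$|\nabla(\lambda\circ f)|(u)\ge\sigma_0\quad\text{for all }\lambda\in\Lambda\text{ and all }u\text{ in a neighborhood of }\bar x, \tag{4}$$

*then $|\nabla(\varphi_\Lambda\circ f)|(\bar x)\ge\sigma_0$.*

In case (b) we let a compact *set* of points evolve in time. For each $\lambda$, some point of the set decreases $\lambda\circ f$. Differentiability on $X$ and on $X^*$ together keep the diameter of the set small compared with the elapsed time. In the end, any one point of the set decreases all the scalarizations.

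Proof: Put $\psi:=\varphi_\Lambda\circ f$. Replacing $S$ by a ball $B(\bar x,\rho)$, we may assume that $f$ is Lipschitz and that (4) holds on $U:=\{u\mid d(u,\bar x)<\rho\}$. Let $L$ be a common Lipschitz constant of the functions $\lambda\circ f$. It is then also one for $\psi$.

*Step 1. Separable reduction.* Let $x\in U$, $r>0$ with $d(x,\bar x)+r<\rho$, and $0<\sigma<\sigma_0$. By Lemma 3(ii), for each $\lambda\in\Lambda$ there is $z\in B(x,r)$ with $\lambda(f(z)-f(x))<-\sigma r$. This is a weak* open condition on $\lambda$. Hence a finite set $Z(x,r,\sigma)\subset B(x,r)$ contains such a point for every $\lambda$.

Let $S_1$ be a countable set that contains $\bar x$ and contains $Z(x,r,\sigma)$ whenever $x\in S_1\cap U$ and $r,\sigma$ are rational numbers as above. Let $S_0$ be its closure. Given $u\in S_0\cap U$, a rational $\sigma\in(0,\sigma_0)$ and a small rational $r>0$, choose $x\in S_1$ with $d(x,u)\le r^2$. For each $\lambda$ we obtain $z\in S_1$ with

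$$d(z,u)\le r+r^2,\qquad \lambda(f(z)-f(u))\le-\sigma r+Lr^2.$$

So (4) remains true on $S_0\cap U$ for slopes computed in $S_0$. Passing to $S_0$ cannot increase the slope of $\psi$. We may therefore assume that $S$ is separable. Replacing $Y$ by the closed span of $f(S)$ and $\Lambda$ by its restriction, we may assume that $Y$ is separable too.

*Step 2. Case (a).* Let $0<r<\rho$ and take $N$ from Lemma 2 with $\kappa=r^2$. Since $f$ is Lipschitz, the slope of $N\circ f$ at $u$ equals that of $\lambda\circ f$ for $\lambda=N'(f(u))\in\Lambda$. For $0<\sigma<\sigma_0$, Lemma 3(ii) gives $z\in B(\bar x,r)$ with $\psi(z)\le\psi(\bar x)-\sigma r+2r^2$. Letting $r\downarrow0$ and $\sigma\uparrow\sigma_0$ proves case (a).

*Step 3. A maximal family.* From now on assume (b) and fix $0<\sigma<\sigma_0$. Identify $S$ with a subset of $X$, scaled so that $\|x-z\|\le d(x,z)$. Enlarge $L$ so that it is a Lipschitz constant with respect to the norm as well. By Step 1 and Lemma 1, we may assume that $X$, $X^*$ and $X^{**}$ are separable.

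Let $\tau(x,t):=t$ on $S\times\mathbb R$, and regard functions on $S$ as functions on $S\times\mathbb R$. Let $\mathcal F$ be a finite set of continuous real functions on $S\times\mathbb R$. A point $z\in S$ is called an *$\mathcal F$-step of duration $h\ge0$ from $(x,t)$* if

$$d(x,z)\le h\qquad\text{and}\qquad g(z,t+h)\le g(x,t)\quad\forall g\in\mathcal F.$$

Steps can be concatenated. A family $\mathcal G$ of continuous functions is *admissible* if, for every finite $\mathcal F\subset\mathcal G$, there are $\mathcal F$-steps of arbitrarily small positive duration from every point of $U\times\mathbb R$.

The family $\{\lambda\circ f+\sigma\tau\mid\lambda\in\Lambda\}$ is admissible. Indeed, given $\lambda_1,\dots,\lambda_n\in\Lambda$ and $x\in U$, apply case (a) at $x$ to the map $z\mapsto(\lambda_i(f(z)-f(x)))_{i\le n}$ and to the unit simplex of $\mathbb R^n$. Hypothesis (4) holds for these data because $\Lambda$ is convex. We get points $z\ne x$ arbitrarily close to $x$ with $\lambda_i(f(z)-f(x))\le-\sigma d(x,z)$ for all $i$.

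By Zorn's lemma this family is contained in a maximal admissible family $\mathcal G$. It has the following properties.

(P1) If $\mathcal F\subset\mathcal G$ is finite, $h>0$ and $d(x,\bar x)+h<\rho$, then there is an $\mathcal F$-step of duration exactly $h$ from $(x,t)$, for every $t$.

(P2) If a continuous function $g$ does not belong to $\mathcal G$, then there are a finite set $\mathcal F_0\subset\mathcal G$ and a point $(x,t_0)\in U\times\mathbb R$ such that every $\mathcal F_0$-step $z$ from $(x,t_0)$ of sufficiently small duration $s>0$ satisfies $g(z,t_0+s)>g(x,t_0)$.

For (P1), apply Lemma 3(i) to the set of pairs $(z,h')$ such that $h'\in[0,h]$ and $z$ is an $\mathcal F$-step of duration $h'$ from $(x,t)$. Property (P2) expresses that $\mathcal G\cup\{g\}$ is not admissible. By maximality, $\mathcal G$ also contains every continuous function that is non-increasing along all $\mathcal F$-steps for some finite $\mathcal F\subset\mathcal G$. In particular, $\mathcal G$ is convex and $\mathcal G-\mathbb R_+\tau\subset\mathcal G$.

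For $a\in X^*$ define

$$\omega(a):=\inf\{c\in\mathbb R\mid\psi+a-c\tau\in\mathcal G\}.$$

Along a step of duration $h$, the function $\psi+a$ changes by at most $(L+\|a\|)h$. Hence $|\omega(a)|\le L+\|a\|$. The function $\omega$ is convex, and therefore continuous. Moreover, $\psi+a-c\tau$ belongs to $\mathcal G$ for $c>\omega(a)$ and does not belong to $\mathcal G$ for $c<\omega(a)$.

It suffices to prove

$$\omega(0)\le-\sigma. \tag{5}$$

Indeed, for $0<\sigma'<\sigma$ we then have $\psi+\sigma'\tau\in\mathcal G$. Steps from $(\bar x,0)$ give $|\nabla\psi|(\bar x)\ge\sigma'$, and $\sigma'<\sigma<\sigma_0$ were arbitrary.

*Step 4. Differentiability on $X^*$.* Fix $\theta>0$. Since $X^*$ is Asplund, $\omega$ is Fréchet differentiable at some $a\in X^*$ with

$$\|a\|\le\theta,\qquad\omega(0)\le\omega(a)+\theta.$$

Choose $\delta\in(0,1]$ such that

$$\omega(a+\delta b)+\omega(a-\delta b)\le2\omega(a)+\delta\theta\qquad\forall b\in B_{X^*}. \tag{6}$$

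Put $\chi:=\psi+a$ and apply (P2) to $\chi-(\omega(a)-\delta\theta)\tau$. We obtain a finite set $\mathcal F_0\subset\mathcal G$, a point $(x,t_0)$ and a number $s>0$ with $d(x,\bar x)+s<\rho$ such that

$$\chi(z)-\chi(x)>(\omega(a)-\delta\theta)s \tag{7}$$

for **every** $\mathcal F_0$-step $z$ of duration $s$ from $(x,t_0)$. These objects are fixed from now on.

*Step 5. Evolution of compact sets.* Lemma 2, applied to $B_{X^*}$, gives a $C^1$ function $N$ on $X$ with $\|N'\|\le1$ and $\big|N-\|\cdot\|\big|\le\theta s$. Put

$$H(z,z'):=\chi(z)+\chi(z')+\delta N(z-z').$$

Let $M$ be the complete space of non-empty compact subsets of $S$ with the Hausdorff metric. Let $V$ consist of all $(A,t)\in M\times[0,s]$ such that

(V1) each $z\in A$ is an $\mathcal F_0$-step of duration $t$ from $(x,t_0)$;

(V2) $\min_{z\in A}\lambda(f(z)-f(x))\le-(\sigma-\theta)t$ for every $\lambda\in\Lambda$;

(V3) $H(z,z')\le H(x,x)+(2\omega(a)+7\delta\theta)t$ for all $z,z'\in A$.

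The set $V$ is closed and contains $(\{x\},0)$. To verify the hypothesis of Lemma 3(i), let $(A,t)\in V$ with $t<s$.

The set $A-A$ is compact and $N'$ is continuous. So $N'(A-A)$ has a finite $\theta$-net $E\subset B_{X^*}$. For the same reasons there is $h\in(0,s-t]$ such that $\|N'(y+v)-N'(y)\|\le\theta$ whenever $y\in A-A$ and $\|v\|\le2h$. Thus for each $y\in A-A$ there is $b\in E$ with

$$N(y+v)\le N(y)+b(v)+4\theta h\qquad(\|v\|\le2h). \tag{8}$$

Consider the finite subset

$$\mathcal F_1:=\mathcal F_0\cup\{\chi\pm\delta b-(\omega(a\pm\delta b)+\delta\theta)\tau\mid b\in E\}$$

of $\mathcal G$. Let $A^+$ be the set of all $\mathcal F_1$-steps of duration $h$ from the points $(z,t_0+t)$, $z\in A$. Every point of $A^+$ satisfies (V1) with $t+h$ in place of $t$.

Let $z_1,z_1'\in A^+$ be steps from $z,z'\in A$, respectively. We use (8) with $y=z-z'$ and $v=(z_1-z)-(z_1'-z')$, and then (6):

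$$\begin{aligned}H(z_1,z_1')-H(z,z')&\le(\chi+\delta b)(z_1)-(\chi+\delta b)(z)\\&\quad+(\chi-\delta b)(z_1')-(\chi-\delta b)(z')+4\delta\theta h\\&\le\big(\omega(a+\delta b)+\omega(a-\delta b)+6\delta\theta\big)h\\&\le(2\omega(a)+7\delta\theta)h.\end{aligned}$$

Hence every pair of points of $A^+$ satisfies (V3) with $t+h$.

Given $\lambda\in\Lambda$, start from a point of $A$ that attains the minimum in (V2), and apply (P1) to $\mathcal F_1\cup\{\lambda\circ f+\sigma\tau\}$. This is possible because $A\subset B(x,t)$ and $t+h\le s$. We get $z_\lambda\in A^+$ with

$$\lambda(f(z_\lambda)-f(x))\le-(\sigma-\theta)t-\sigma h<-(\sigma-\theta)(t+h).$$

By weak* compactness, finitely many of the points $z_\lambda$ give the strict inequality for all elements of $\Lambda$. Add to them one $\mathcal F_1$-step of duration $h$ from each point of a finite $h$-net of $A$. The resulting finite set $A'\subset A^+$ has Hausdorff distance at most $2h$ from $A$, and $(A',t+h)\in V$.

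*Step 6. Conclusion.* By Lemma 3(i) there is a set $A$ with $(A,s)\in V$. From (V1), (7) and (V3) we get $N(z-z')\le N(0)+9\theta s$ for $z,z'\in A$. Consequently

$$\|z-z'\|\le11\theta s\qquad\forall z,z'\in A.$$

Fix $z\in A$. By (V2),

$$\lambda(f(z)-f(x))\le(-\sigma+\theta+11L\theta)s\qquad\text{for all }\lambda\in\Lambda.$$

Since $\varphi_\Lambda$ is sublinear, $\psi(z)-\psi(x)$ has the same upper bound. Using (7) again, together with $\|a\|\le\theta$, we obtain

$$\omega(0)\le\omega(a)+\theta\le-\sigma+(4+11L)\theta.$$

Letting $\theta\downarrow0$ gives (5). □

*Remark 2.* Choosing steps according to the gradient of a distance-like function is an idea from proximal aiming (cf. [5]). The comparison of two paths in $H$ is reminiscent of Kalton's interlacing arguments [14]. It matters here because $\omega'(a)$ lies in $X^{**}$ and need not be a direction in $X$. This derivative cancels in (6).

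## 5 Necessary optimality conditions in general image spaces

**Theorem 2.** *Consider (VP) on a complete metric space $S$ under $(A_{map})$. Suppose that $(A_{cone})$ holds, or that $S$ has a bi-Lipschitz embedding into a Banach space with $(A_{space})$. Then the multiplier rule holds.*

Proof: Let $x_0$ be $\varepsilon k^0$-efficient and put $\psi:=\varphi(f(\cdot)-f(x_0))$. By (2) and Ekeland's principle there is $\bar x\in S$ with

$$\psi(\bar x)\le0,\qquad d(\bar x,x_0)\le\sqrt\varepsilon,\qquad|\nabla\psi|(\bar x)\le\sqrt\varepsilon.$$

For $\varepsilon=0$ take $\bar x=x_0$. Apply Theorem 1 to $f-f(x_0)$, $\Lambda_K$ and $\sigma_0=\sqrt\varepsilon+\eta$. It shows that every neighborhood of $\bar x$ contains a point $x_\varepsilon$ with $|\nabla(y^*\circ f)|(x_\varepsilon)<\sqrt\varepsilon+\eta$ for some $y^*\in\Lambda_K$. This gives (1). For a small enough neighborhood we have $d(x_\varepsilon,\bar x)\le\eta$ and $\psi(x_\varepsilon)\le\eta$, which gives (3). □

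*Remark 3.* Only (2) was used. If $\xi:Y\to\mathbb R$ is $K$-monotone and $\xi(y+tk^0)=\xi(y)+t$, then $\xi(y')-\xi(y)\le\varphi(y'-y)$. So the conclusion also holds for $\varepsilon$-minimizers of $\xi\circ f$. Thus convexity is not needed in the scalarization scheme of [12], and Value at Risk is covered.

Cones without interior points can be treated by means of a larger cone, as in [12]. We write $K^\#$ for the set of $y^*\in K^*$ that are positive on $K\setminus\{0\}$, and $\iota_S$ for the indicator function of $S$. The Fréchet subdifferential is $\partial_F$, while $\partial_L$ and $N_L$ are the limiting subdifferential and normal cone.

**Corollary 1.** *Let $X$ be Asplund, and suppose that $X^*$ or $Y$ is Asplund. Let $S\subset X$ be closed and $f:X\to Y$ locally Lipschitz. Let $K$ be a closed convex cone, possibly with empty interior, and $k^0\in K\setminus\{0\}$. Let $K_1\ne Y$ be a closed convex cone with $K\setminus\{0\}\subset\operatorname{int}K_1$.*

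*If $x_0$ is $\varepsilon k^0$-efficient with respect to $K_1$ and $\eta>0$, then there are $x_\varepsilon\in S$ satisfying (3) for $K_1$, and $y^*\in K^\#$ with $y^*(k^0)=1$, such that*

$$0\in\partial_F(y^*\circ f+\iota_S)(x_\varepsilon)+(\sqrt\varepsilon+\eta)B_{X^*}. \tag{9}$$

*In particular,*

$$0\in\partial_L(y^*\circ f)(x_\varepsilon)+N_L(S,x_\varepsilon)+(\sqrt\varepsilon+\eta)B_{X^*}. \tag{10}$$

Proof: Theorem 2, applied to $K_1$ and $\eta/2$, gives a point $u$ and a multiplier $y^*\in K_1^*$ with $y^*(k^0)=1$. This functional is positive on $\operatorname{int}K_1$, so $y^*\in K^\#$. The point $u$ is a local minimizer of $g_1+g_2$, where

$$g_1=y^*\circ f+\iota_S,\qquad g_2=(\sqrt\varepsilon+\eta/2)\|\cdot-u\|.$$

Here $g_1$ is lower semicontinuous and $g_2$ is Lipschitz. Fabian's fuzzy sum rule in Asplund spaces [10] gives points $u_1,u_2$ arbitrarily close to $u$ and subgradients $x_i^*\in\partial_Fg_i(u_i)$ with $\|x_1^*+x_2^*\|\le\eta/2$. Then $x_\varepsilon:=u_1$ satisfies (3) and (9). The sum rule $\partial_L(g+\iota_S)\subset\partial_Lg+N_L(S,\cdot)$ for locally Lipschitz $g$ (see [16]) gives (10). □

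*Remark 4.* Theorem 5 of [12] gives a condition of type (10) for $Y=\mathbb R^n$, without the tolerance $\eta$. It is stated for points with $f(x_0)\le_{K_1}f(x)+\varepsilon k^0$ for all $x\in S$. The larger class of $\varepsilon k^0$-efficient points is suggested in Remark 9 of that paper.

## 6 Real trees and problems without multipliers

A *real tree* is a metric space in which any two points $p,p'$ are joined by a unique arc $[p,p']$, and this arc is isometric to an interval. The completion of a real tree is a real tree.

**Definition 3.** Attach two segments of length $1$ to a point $o$ and label them by the words $+$ and $-$. On a segment with label $\nu$, at each point whose distance from the initial point is a positive rational number, attach two new segments of length $1$ with labels $\nu+$ and $\nu-$. Repeat this indefinitely. The tree $\mathbb T$ is the completion of the union in the path metric.

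Thus $\mathbb T$ is a complete separable real tree in which the points of attachment are dense.

The following lemma is a form of Stegall's construction [22]. Let $\pi:\{1,2,\dots\}\to\{0,1,\dots\}$ satisfy $\pi(k)<k$. For $j,k\ge1$ write $j\preceq k$ if $j$ is one of $k,\pi(k),\pi(\pi(k)),\dots$. Put $e_{jk}=1$ in this case and $e_{jk}=0$ otherwise.

**Lemma 4.** *Let $Z$ be a separable Banach space and let $W\subset Z^*$ be a bounded set whose weak\* closure is not norm separable. There are a bounded sequence $(z_k)$ in $Z$ and a sequence $(w_k)$ in $W$ with*

$$|w_k(z_j)-e_{jk}|<\tfrac16\qquad\forall j,k. \tag{11}$$

Proof: For some $\delta>0$, the weak* closure of $W$ contains an uncountable set $D$ whose points have mutual distances at least $3\delta$. The weak* topology of $D$ has a countable base. After removing countably many points, we may assume that every non-empty relatively weak* open subset of $D$ is infinite. Since $D$ is bounded and $3\delta$-separated, only finitely many of its points lie within distance $\delta$ of a given finite dimensional subspace.

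Fix $d_0\in D$. We construct $z_k$, $w_k$ and $d_k\in D$ inductively, so that $d_0(z_k)=0$ and (11) holds both for the $w_k$ and for the $d_k$. At stage $k$, the set

$$\{d\in D\mid |d(z_j)-e_{jk}|<\tfrac16\text{ for all }j<k\}$$

is relatively weak* open and contains $d_{\pi(k)}$. So it contains a point $d_k$ whose distance from

$$F:=\operatorname{span}\{d_0,\dots,d_{k-1},w_1,\dots,w_{k-1}\}$$

exceeds $\delta$. As $F$ is weak* closed, there is $z_k\in Z$ annihilated by $F$ with $d_k(z_k)=1$ and $\|z_k\|\le1/\delta$. Finally, choose $w_k\in W$ so close to $d_k$ on $z_1,\dots,z_k$ that (11) holds for $j\le k$. □

The next embeddings follow the pattern used for discrete trees in [3] and [18].

**Proposition 1.** *If $(A_{space})$ fails, then every separable real tree $T$ has a bi-Lipschitz embedding into $X$.*

Proof: Fix $o\in T$ and put $T_0=\{o\}$. Choose a finite or infinite sequence of points $p_k\notin T_{k-1}$, with $T_k:=T_{k-1}\cup[o,p_k]$, such that $T_\infty:=\bigcup_kT_k$ is dense. Each piece $I_k:=T_k\setminus T_{k-1}$ is a half-open segment $(b_k,p_k]$. Define $\pi(k)$ by $b_k\in I_{\pi(k)}$, and put $\pi(k)=0$ if $b_k=o$. For $p\in I_k$, the segment $[o,p]$ meets exactly the pieces $I_j$ with $j\preceq k$.

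By Lemma 1 there is a separable closed subspace $X_0\subset X$ with non-separable second dual. We distinguish two cases.

*Case 1: $X_0^*$ is not separable.* Apply Lemma 4 to $Z=X_0$ and $W=B_{X_0^*}$, and put $v_k:=z_k$.

*Case 2: $X_0^*$ is separable.* Apply Lemma 4 to $Z=X_0^*$ and $W=B_{X_0}\subset X_0^{**}$, which is possible by Goldstine's theorem, and put $v_k:=w_k$.

In both cases $(v_k)$ is bounded in $X_0$. Therefore

$$Jp:=\sum_k\operatorname{length}([o,p]\cap I_k)\,v_k$$

defines a Lipschitz map on $T_\infty$.

Let $p\ne p'$ be points of $T_\infty$, and let $[o,p]\cap[o,p']=[o,m]$. A piece containing $m$ meets at most one of $(m,p]$ and $(m,p']$. So we may assume that no piece containing $m$ meets $(m,p']$. Let $P$ and $P'$ be the sets of indices of the pieces that meet $(m,p]$ and $(m,p']$, respectively. Both are finite chains for $\preceq$. A piece that met both $(m,p']$ and $[o,p]$ would contain $m$, because pieces are connected. Hence

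$$j\not\preceq k\qquad\text{for all }j\in P',\ k\in P. \tag{12}$$

Put $\alpha=d(m,p)$, $\beta=d(m,p')$ and $\ell=\alpha+\beta=d(p,p')$. Then

$$\Delta:=Jp-Jp'=\sum_{k\in P}\alpha_kv_k-\sum_{j\in P'}\beta_jv_j,$$

where the coefficients are non-negative, $\sum\alpha_k=\alpha$ and $\sum\beta_j=\beta$. By (11) and (12), each of the following inequalities holds whenever the index in it is defined:

$$\text{Case 1:}\qquad w_{\max P}(\Delta)\ge\alpha-\tfrac\ell6,\qquad -w_{\max P'}(\Delta)\ge\beta-\alpha-\tfrac\ell6;$$

$$\text{Case 2:}\qquad -z_{\min P'}(\Delta)\ge\beta-\tfrac\ell6,\qquad z_{\min P}(\Delta)\ge\alpha-\beta-\tfrac\ell6.$$

We have $\max\{\alpha,\beta-\alpha\}\ge\ell/3$ and $\max\{\beta,\alpha-\beta\}\ge\ell/3$. So in each case one right-hand side is at least $\ell/6$, and the corresponding index set is non-empty. The functionals are uniformly bounded. Thus $\|Jp-Jp'\|\ge c\,d(p,p')$ with a constant $c>0$. Both estimates persist for the continuous extension of $J$ to $T$. □

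**Proposition 2.** *If $(A_{cone})$ fails, there is a Lipschitz map $g:\mathbb T\to Y$ with $g(o)=0$ such that*

$$\varphi(g(p))\ge d(o,p)\quad\text{and}\quad|\nabla(y^*\circ g)|(p)\ge1\qquad\forall p\in\mathbb T,\ y^*\in\Lambda_K.$$

Proof: The restriction of $\Lambda_K$ to some separable closed subspace of $Y$ is not norm separable. Apply Lemma 4 to this restriction, using as indices the non-empty words in $\{+,-\}$, enumerated by increasing length. Here $\pi$ deletes the last letter, so $\nu\preceq\mu$ means that $\mu$ begins with $\nu$. We obtain a bounded family $z_\nu\in Y$ and functionals $w_\mu\in\Lambda_K$ satisfying (11).

Let $\bar\nu$ be the word $\nu$ with its last letter changed, and put $v_\nu:=3(z_\nu-z_{\bar\nu})$. Then

$$v_{\bar\nu}=-v_\nu,\qquad w_\mu(v_\nu)\ge2\quad\text{for }\nu\preceq\mu.$$

Put $g(o)=0$, and let $g$ have the constant derivative $v_\nu-k^0$ along each segment with label $\nu$, oriented away from $o$. This map is Lipschitz and extends to $\mathbb T$. If $p$ lies on a segment with label $\mu$, then $[o,p]$ runs only along segments with labels $\nu\preceq\mu$. Therefore $\varphi(g(p))\ge w_\mu(g(p))\ge d(o,p)$. By continuity, $\varphi\circ g\ge d(o,\cdot)$ on all of $\mathbb T$.

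Let $p\in\mathbb T$, $y^*\in\Lambda_K$ and $0<r<1$. Choose a point of attachment $b$ with $d(b,p)\le r^2$. One of the two segments attached at $b$ has a label $\nu$ with $y^*(v_\nu)\le0$. Its point $z$ at distance $r$ from $b$ satisfies

$$d(z,p)\le r+r^2,\qquad y^*(g(z))\le y^*(g(p))-r+Lr^2,$$

where $L$ is a Lipschitz constant of $y^*\circ g$. Now let $r\downarrow0$. □

**Theorem 3.** *Suppose that both $(A_{space})$ and $(A_{cone})$ fail. Then there is a Lipschitz map $f:X\to Y$ with $f(0)=0$ such that*

$$\varphi(f(x))\ge\|x\|\quad\text{and}\quad|\nabla(y^*\circ f)|(x)\ge1\qquad\forall x\in X,\ y^*\in\Lambda_K.$$

Proof: By Proposition 1 and rescaling, there is $J:\mathbb T\to X$ with $Jo=0$ and

$$d(p,p')\le\|Jp-Jp'\|\le C\,d(p,p').$$

Its range $\Gamma$ is closed. Complete real trees are hyperconvex [15], and a $1$-Lipschitz map into a hyperconvex space has a $1$-Lipschitz extension to any larger metric space [1]. Hence $J^{-1}$ has a $1$-Lipschitz extension $R:X\to\mathbb T$.

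Take $g$ from Proposition 2, and let $L$ be a common Lipschitz constant of the functions $y^*\circ g$, $y^*\in\Lambda_K$. Put

$$F(x):=g(Rx)+(L+1)\operatorname{dist}(x,\Gamma)\,k^0.$$

Outside $\Gamma$ the distance function has slope $1$, so $y^*\circ F$ has slope at least $1$ there. On $\Gamma$ its slope is at least $1/C$, because $F\circ J=g$.

For $x\in X$ and $p\in\mathbb T$ we have

$$\|x\|\le\|x-Jp\|+C\,d(p,o)\le(1+C)\|x-Jp\|+C\,d(Rx,o).$$

Also $\varphi(F(x))\ge d(Rx,o)+\operatorname{dist}(x,\Gamma)$. Taking the infimum over $p$ gives $\|x\|\le(1+C)\varphi(F(x))$. The map $f:=(1+C)F$ has the required properties. □

## 7 Characterization of the spaces and cones

**Theorem 4.** *Let $X$ and $Y$ be Banach spaces, let $K\ne Y$ be a closed convex cone in $Y$, and let $k^0\in\operatorname{int}K$. The following assertions are equivalent.*

*(i) The multiplier rule holds for every closed $S\subset X$ and every locally Lipschitz $f:S\to Y$.*

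*(ii) The multiplier rule holds for $S=X$ and every Lipschitz $f:X\to Y$.*

*(iii) $(A_{space})$ or $(A_{cone})$ holds.*

*If $K$ is normal, then (iii) means that $Y$ is Asplund or that $X$ and $X^*$ are both Asplund.*

Proof: Theorem 2 gives (iii)⇒(i), and (i)⇒(ii) is clear. If (iii) fails, take $f$ from Theorem 3. Since $f(x)\le_K0$ forces $x=0$, the origin is efficient. Inequality (1) would imply $|\nabla(y^*\circ f)|(x_\varepsilon)\le\sqrt\varepsilon+\eta$, which is impossible when $\sqrt\varepsilon+\eta<1$. So (ii) fails. The last assertion is Lemma 1(ii). □

*Example 2.* Let $Y=C[a,b]$ or $Y=L^\infty[a,b]$ with the natural cone. The multiplier rule holds for all locally Lipschitz problems on closed subsets of the James space. It fails for a Lipschitz problem on $c_0$, although both spaces have separable duals.

*Remark 5.* The slope does not exceed the norm of any Fréchet subgradient. So Theorem 3 also shows that the assumption "$X^*$ or $Y$ is Asplund" is necessary for (9). We make no claim of necessity for the weaker condition (10).

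**Theorem 5.** *For a Banach space $X$ the following assertions are equivalent.*

*(i) Some separable closed subspace of $X$ has a non-separable second dual.*

*(ii) Every separable real tree has a bi-Lipschitz embedding into $X$.*

*(iii) The tree $\mathbb T$ has a bi-Lipschitz embedding into $X$.*

Proof: Lemma 1 and Proposition 1 give (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (iii) holds and (i) fails. Then $(A_{space})$ holds, so Theorem 1(b) applies to $S=\mathbb T$. Take $g$ from Proposition 2 for the natural cone of $C[0,1]$. Theorem 1 gives $|\nabla(\varphi\circ g)|(o)\ge1$. This is impossible, because $o$ minimizes $\varphi\circ g$. □

*Remark 6.* Bourgain [4] characterized superreflexivity by means of finite binary trees. Within the class of separable reflexive spaces, Baudier, Kalton and Lancien [3] and Motakis and Schlumprecht [18] characterized certain bounds on the Szlenk indices of $X$ and $X^*$ by means of countable trees. The result in [18] already implies that a separable reflexive space cannot contain all separable real trees. Theorem 5 identifies the exact class among all Banach spaces, using a single test space.

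A Banach space $Z$ is a *Lipschitz quotient* of $X$ if there are a Lipschitz map $Q:X\to Z$ and $c>0$ with $Q(B(x,r))\supset B(Qx,cr)$ for all $x\in X$ and $r>0$ (see [2]).

**Corollary 2.** *Property $(A_{space})$ passes to Lipschitz quotients. In particular, a Lipschitz quotient of a Banach space with separable second dual has a separable second dual.*

Proof: Suppose that $X$ satisfies $(A_{space})$ and its Lipschitz quotient $Z$ does not. Take $f:Z\to C[0,1]$ from Theorem 3. Every $y^*\circ f\circ Q$ with $y^*\in\Lambda_K$ has slope at least $c$ everywhere. But $Q$ is onto, so $\varphi\circ f\circ Q$ attains its minimum. This contradicts Theorem 1. The second assertion follows from Lemma 1, since $Z$ is separable when $X$ is. □
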